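# A Short Analysis of Safe Exploration for Active Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the safety analysis of Schreiter et al. (2015) for active learning with Gaussian processes. That analysis consists of a bound on the probability of failure and a bound on the number of starting points, to which the hypothesis of the first bound refers. The failure bound is proved at full strength in one line, but by the known union bound argument, on which we do not improve. The simplification lies in the initialization bound, where one direct estimate replaces three lemmas and an unproved reduction to coinciding starting points. The estimate gives exactly the published bound for coinciding points and extends to all starting sets with an explicit correction. A counterexample shows that the uncorrected bound is false for general starting sets.

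## 1 Introduction

A safe active learner chooses its own measurements while avoiding inputs that could damage the system under study. Schreiter et al. (2015) describe safety by the sign of a latent function $g$, modeled as a Gaussian process (GP). Their learner may query a point only if a lower confidence bound for $g$ is non-negative there.

Their main result, Theorem 3, states that a suitable confidence parameter keeps the probability of any failure below a prescribed level $\delta$. It assumes a starting set whose size complies with their Theorem 2, a lower bound on the number of positive labels needed before any query is permitted. Nearly all the work in the analysis goes into this second result.

We prove both bounds from the definitions. The initialization bound is obtained by following a single number, a multiple of the sum of the likelihood gradients at the posterior mode. This number bounds the predictive mean from above, the predictive variance from below, and the number of starting points from below. The posterior moments never have to be evaluated.

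The result has two limits. First, the proof of the failure bound alone is no simpler in substance than the shortest published ones. Second, the published initialization bound cannot be proved as a necessary condition for every starting set, because it is false in that generality. We obtain it unchanged in the case that the original calculation treats, and in corrected form in all other cases.

Section 2 reviews earlier arguments and Section 3 fixes the setting. Section 4 contains the two proofs. Section 5 examines the correction on two examples, and Section 6 concludes.

## 2 Related Work

Applying a union bound only to the points that an adaptive GP algorithm actually queries is a standard device, see Srinivas et al. (2012). Schreiter et al. (2015) use it for safe active learning. Zimmer et al. (2018) carry the argument over to trajectories, and Lee et al. (2021) to physically constrained systems. Our proof of Theorem 2 is this argument, with the conditioning on past data made explicit.

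The only derivation of the initialization bound known to us is that of Schreiter et al. (2015). It first asserts that repeating one input is the most favorable design. For that design, it computes the posterior moments by an eigenvalue calculation and then analyzes the constraint twice, once for the mean and once for the sample size. The two scalar estimates at the end of our proof are adapted from their Lemmas 3 and 4. Here they are verified directly and applied to a single inequality.

Lower bounds on the posterior variance are familiar from GP regression. Wang and de Freitas (2014) obtain one by considering repeated observations, and Wang et al. (2025) give a proof by linear algebra. We use a bound of the same kind, read off from the weight-space form of the variance, cf. Rasmussen and Williams (2006). What we add is the observation that, for positive probit labels, one sum controls both predictive moments for every design.

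## 3 Safe Exploration for Active Learning

We recall the part of the model that concerns safety. The standard normal density and distribution function are denoted by $\varphi$ and $\Phi$.

### 3.1 Gaussian Processes

The discriminative function $g$ on $\mathbb X\subset\mathbb R^d$ has a centered GP prior with covariance

$$k(\mathbf x,\mathbf z)=\sigma_g^2\exp\!\big(-\tfrac12(\mathbf x-\mathbf z)^T\boldsymbol\Lambda^{-2}(\mathbf x-\mathbf z)\big),$$

so that $0<k(\mathbf x,\mathbf z)\le k(\mathbf x,\mathbf x)=\sigma_g^2$. An observation at $\mathbf x_i$ is either a label $c_i=\pm1$ with likelihood $\Phi(c_i\,g(\mathbf x_i))$, or the value $g(\mathbf x_i)$ with Gaussian noise.

Inference uses the Laplace approximation, see Rasmussen and Williams (2006, Section 3.4). Let $\mathbf K$ be the covariance matrix of the observed inputs and $\boldsymbol\mu$ the posterior mode of the latent values. Let $\mathbf q$ be the gradient and $\mathbf W=\operatorname{diag}(w_i)$, $w_i>0$, the negative Hessian of the log-likelihood at $\boldsymbol\mu$. For a test point $\mathbf x_*$ with covariance vector $\mathbf k_*$, the mode equation and the predictive moments are

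$$\boldsymbol\mu=\mathbf K\mathbf q,\qquad \mu_{g_*}=\mathbf k_*^T\mathbf q,\qquad \sigma_{g_*}^2=\sigma_g^2-\mathbf k_*^T(\mathbf K+\mathbf W^{-1})^{-1}\mathbf k_* .\tag{1}$$

These expressions remain valid when inputs are repeated.

Choose vectors $\boldsymbol\psi_i,\boldsymbol\psi_*$ whose Gram matrix is the prior covariance matrix of the points $\mathbf x_i,\mathbf x_*$. All of them have length $\sigma_g$. If $\boldsymbol\Psi$ has rows $\boldsymbol\psi_i^T$, then

$$(\mathbf I+\boldsymbol\Psi^T\mathbf W\boldsymbol\Psi)^{-1}=\mathbf I-\boldsymbol\Psi^T(\boldsymbol\Psi\boldsymbol\Psi^T+\mathbf W^{-1})^{-1}\boldsymbol\Psi$$

by the matrix inversion lemma. This gives the usual weight-space form

$$\sigma_{g_*}^2=\boldsymbol\psi_*^T\mathbf H^{-1}\boldsymbol\psi_*>0,\qquad \mathbf H=\mathbf I+\sum_i w_i\boldsymbol\psi_i\boldsymbol\psi_i^T .\tag{2}$$

### 3.2 Safety Constraint

Given a confidence parameter $\nu$, a point $\mathbf x_*$ is called *admissible* if

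$$\mu_{g_*}\ge\nu\,\sigma_{g_*}.\tag{3}$$

### 3.3 The Algorithm

The learner starts from $m_0\ge1$ safe points, all labeled $+1$. For these data the log-likelihood is $\sum_i\log\Phi(g(\mathbf x_i))$, and differentiation gives

$$q_i=\frac{\varphi(\mu_i)}{\Phi(\mu_i)}>0,\qquad w_i=q_i(q_i+\mu_i).\tag{4}$$

In round $i=m_0+1,\dots,n$, the learner uses the past data $\mathcal D_{i-1}$ to select an admissible point $\mathbf x_i$, and stops if there is none. We write $\mu_{g_i}$ and $\sigma_{g_i}^2$ for the predictive moments at $\mathbf x_i$ before it is measured. The query is a *failure* if $g(\mathbf x_i)\le0$. Schreiter et al. (2015) select the admissible point at which a second GP has the largest variance, but the selection rule plays no role below.

## 4 Theoretical Analysis

We first ask when exploration can begin. For $\nu\le0$, every point is admissible after initialization, since $\mu_{g_*}>0$ by (1) and (4). For $\nu>0$, the answer involves the smallest prior correlation between starting points,

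$$\kappa=\min_{i,j\le m_0}k(\mathbf x_i,\mathbf x_j)/\sigma_g^2\in(0,1].$$

**Theorem 1.** *Let $\nu>0$ and $a=\frac12\big(\sqrt{1+4\nu\sigma_g}-1\big)$. If some point is admissible after $m_0$ positive labels, then*

$$m_0\ \ge\ \frac1{2\varphi(\kappa a)}\,\min\left(\frac{\nu}{\sqrt3\,\sigma_g},\ \sqrt{\frac{\nu}{\sqrt3\,\sigma_g^3}}\right).\tag{5}$$

*Proof (Theorem 1).* Put $A=\sigma_g^2\sum_i q_i$. The entries of $\mathbf K$ lie in $[\kappa\sigma_g^2,\sigma_g^2]$ and those of $\mathbf k_*$ are at most $\sigma_g^2$. Hence (1) gives $0<\kappa A\le\mu_i\le A$ and $\mu_{g_*}\le A$. By (4) and $\Phi(\mu_i)\ge\frac12$,

$$q_i\le2\varphi(\kappa A)<1,\qquad w_i\le q_i(1+A).\tag{6}$$

The largest eigenvalue of $\mathbf H$ is therefore at most $1+\sigma_g^2\sum_iw_i\le1+A+A^2$, and (2) yields $\sigma_{g_*}^2\ge\sigma_g^2/(1+A+A^2)$. At an admissible point, it follows that

$$\nu\sigma_g\le A\sqrt{1+A+A^2}.$$

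The right side is at most $A(1+A)$, while $\nu\sigma_g=a(1+a)$, so $A\ge a$. It is also at most $\sqrt3\max(A,A^2)$, so $A\ge\min(u,\sqrt u)$ for $u=\nu\sigma_g/\sqrt3$. Summing the first bound in (6), we get

$$\min(u,\sqrt u)\le A\le2m_0\sigma_g^2\,\varphi(\kappa A)\le2m_0\sigma_g^2\,\varphi(\kappa a),$$

which is (5). $\square$

For coinciding starting points we have $\kappa=1$, and (5) is exactly the bound in Theorem 2 of Schreiter et al. (2015). In particular, any sample size that guarantees an admissible point regardless of where the starting points lie must satisfy their bound. Their proof makes the stronger claim that no starting set of smaller size can succeed. Section 5 refutes that claim.

We turn to the failure bound. Schreiter et al. (2015) assume that the discriminative prior and posterior are correct. Their proof uses this assumption in the form of their equation (14): whenever the $i$-th query is made,

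$$\Pr\big[g(\mathbf x_i)\le0\mid\mathcal D_{i-1}\big]=\Phi(-\mu_{g_i}/\sigma_{g_i}).\tag{7}$$

Here, as there, (7) is a hypothesis. It is not a consequence of the Laplace approximation.

**Theorem 2.** *Let $m_0<n$, $\delta\in(0,1)$ and $\nu=\Phi^{-1}\big(1-\frac{\delta}{n-m_0}\big)$. Under (7), the probability of at least one failure in rounds $m_0+1,\dots,n$ is at most $\delta$.*

*Proof (Theorem 2).* The event $S_i$ that the $i$-th query is made is determined by $\mathcal D_{i-1}$. By the union bound, (7) and (3),

$$\Pr[\text{some failure}]\le\sum_{i=m_0+1}^n\mathbb E\big[\mathbb 1_{S_i}\,\Phi(-\mu_{g_i}/\sigma_{g_i})\big]\le(n-m_0)\,\Phi(-\nu)=\delta.\qquad\square$$

This contains Theorem 3 of Schreiter et al. (2015). Their assumptions on the compactness of $\mathbb X$ and on the size of the starting set are not needed for the inequality. The safety guarantee is therefore unaffected by the correction to the initialization bound.

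## 5 Evaluations

We consider the factor $\kappa$ in two cases, one where it is negligible and one where it is essential.

The first is the one-dimensional experiment of Schreiter et al. (2015), with $\sigma_g=1$, length-scale $10$, starting points in $[-0.5,0.5]$ and $\nu\le2.99$. There $\kappa^2\ge e^{-1/100}>0.99$ and $a\le1.3$. The ratio of (5) to the published bound is

$$\exp\!\big(-\tfrac12(1-\kappa^2)a^2\big)>0.99,$$

so the correction is below one percent.

In the second case, many weakly correlated starting points lie at equal distance from a test point. Each of them keeps a likelihood gradient of constant size, and their contributions add up at the test point. The construction is given in the appendix.

**Proposition 1.** *Let $\sigma_g=10$ and $\boldsymbol\Lambda=\mathbf I$. For every $m_0\ge8$ there are $m_0$ positively labeled points in a closed ball $\mathbb X\subset\mathbb R^{m_0}$ such that the center of the ball is admissible for all $\nu\le\sqrt{m_0}/10$.*

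For $\nu=3$, a set of $900$ points thus suffices. These parameters give $a=5$, and the published bound would require

$$m_0\ge\sqrt{\pi/2}\;e^{25/2}\sqrt{\sqrt3/1000}>13\,000 .$$

By Theorem 1, that many points are indeed necessary if they coincide. Repeating one input is therefore not always the most favorable design.

Moreover, the sets in Proposition 1 have size $O(\nu^2)$, whereas $1/\varphi(ca)$ grows exponentially in $\nu$ for every fixed $c>0$. Hence $\kappa$ in (5) cannot be replaced by any positive constant that is valid in all dimensions.

## 6 Conclusion and Outlook

The safety analysis of Schreiter et al. (2015) follows from one estimate on the sum of the likelihood gradients and the usual union bound. The estimate removes the three auxiliary lemmas and covers every positively labeled starting set. Our counterexample needs a high-dimensional input space, and we have not determined whether the uncorrected initialization bound holds for all starting sets in low dimension.

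## 7 Appendix

### 7.1 Proofs

*Proof (Proposition 1).* Let $\bar q=\varphi(3)/\Phi(3)=0.0044\ldots$, of which we only use $0.004<\bar q<0.005$. Put $\lambda=3/(100\bar q)\in(6,7.5)$. Since $m_0\ge8$,

$$\rho=\sqrt{(\lambda-1)/(m_0-1)}\in(0,1).$$

Let $\mathbb X$ be the closed ball of radius $r=\sqrt{-2\log\rho}$ around $\mathbf x_*=\mathbf 0$. Take $\mathbf x_i=r\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors. Then $k(\mathbf x_i,\mathbf x_*)=100\rho$, and $k(\mathbf x_i,\mathbf x_j)=100\rho^2$ for $i\ne j$.

The matrix $\mathbf K$ is positive definite, and each of its rows sums to $100\lambda=3/\bar q$. Hence $\boldsymbol\mu=(3,\dots,3)^T$ solves the stationarity equation $\boldsymbol\mu=\mathbf K\mathbf q$. It is the mode because the log-posterior is strictly concave.

Now (1) gives $\mu_{g_*}=100\,m_0\rho\,\bar q>0$ and $\sigma_{g_*}\le10$. Using $m_0\rho^2\ge\lambda-1$, we obtain

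$$\frac{\mu_{g_*}^2}{\sigma_{g_*}^2}\ge100\,m_0^2\rho^2\bar q^{\,2}\ge100\,m_0(\lambda-1)\bar q^{\,2}=m_0\,\bar q\,(3-100\bar q)\ge m_0\cdot0.004\cdot2.5=\frac{m_0}{100}.$$

Thus (3) holds for all $\nu\le\sqrt{m_0}/10$. $\square$
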